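# Project Scheduling with a Budget for Learning Opportunities: Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

In the project scheduling model of Hill and Vossen, an activity becomes shorter if it waits for a teacher activity to finish, and a best set of such learning opportunities can be found in polynomial time. We ask what happens when some opportunities require funding and at most $k$ can be funded. Suppose that learning shortens no activity by more than a fixed rational fraction $\lambda\in(0,1)$. Funding nothing then gives a makespan within a factor $1/(1-\lambda)$ of the optimum.

We show that no polynomial-time algorithm achieves a smaller constant factor unless $\mathrm P=\mathrm{NP}$, even if each activity has at most one teacher. In time $f(k)$ times a polynomial, however, the factor drops to $2/(2-\lambda)<2$ for single teachers and, more generally, for supermodular learning functions. Unless $\mathrm W[1]=\mathrm{FPT}$, this factor is best possible for such running times, and for arbitrary monotone learning functions the best factor remains $1/(1-\lambda)$. All lower bounds persist when the budget may be exceeded by any constant factor.

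*Key words:* project scheduling; autonomous learning; deliberate learning; approximation algorithms; parameterized complexity

## 1. Introduction

Experience gained in one activity of a project can speed up another. Hill and Vossen (2024) model this by optional precedences: a learner may wait for its teacher and then take less time. They minimize the makespan in polynomial time, assuming that every opportunity can be used free of charge.

Some transfers of experience happen only if they are paid for, for example through a debriefing or a training session. We call these opportunities *deliberate* and the free ones *autonomous*. A manager who can afford $k$ deliberate opportunities must decide which ones to fund.

The decision resembles project crashing, where money buys shorter durations. There, linear programming comes within a factor $1+\varepsilon$ of the best makespan if the budget may be exceeded by a constant factor (Skutella 1998). With learning, money spent on one path can also relieve other paths, because it lets a teacher finish in time to be useful. We determine how much this changes the problem.

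Let $\lambda$ bound the fraction of an activity's duration that learning can save. Our contributions are the following.

- For projects with one teacher per activity, we prove an inequality for the intersection of two funding decisions. It yields a deterministic $2/(2-\lambda)$-approximation whose running time is fixed-parameter in $k$. Both results extend to supermodular learning functions.
- We show that this ratio is optimal among fixed-parameter algorithms unless $\mathrm W[1]=\mathrm{FPT}$. Under the same assumption, interchangeable teachers raise the optimal ratio to $1/(1-\lambda)$.
- We show that funding nothing has the best constant ratio attainable in polynomial time unless $\mathrm P=\mathrm{NP}$, even against algorithms that overspend by a constant factor. The guarantee for crashing therefore has no counterpart with learning.

**Table 1.** The infimum of the achievable approximation ratios for rational $\lambda\in(0,1)$, assuming $\mathrm P\ne\mathrm{NP}$ and $\mathrm W[1]\neq\mathrm{FPT}$, respectively.

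| Instances | Polynomial time | Fixed-parameter time |
|---|---|---|
| Single teachers, all opportunities deliberate | $1/(1-\lambda)$ | $1$ |
| Single teachers, or supermodular learning functions | $1/(1-\lambda)$ | $2/(2-\lambda)$ |
| Arbitrary monotone learning functions | $1/(1-\lambda)$ | $1/(1-\lambda)$ |

For $\lambda=0.9$, the highest intensity in the experiments of Hill and Vossen, the entries in the second row are $10$ and about $1.82$.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 treat fixed-parameter algorithms for single and multiple teachers. Section 6 treats polynomial time, and Section 7 concludes.

## 2. Related Literature

Biskup (2008) surveys learning effects in scheduling. Hill et al. (2021) use teacher–learner relations in resource-constrained projects, and Hill and Vossen (2024) solve the case without resources. Cao et al. (2024) study investments in learning within a project, in a different model. We are not aware of earlier approximation results for selecting teacher–learner relations under a budget.

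The closest classical problem is the discrete time-cost tradeoff problem, which is strongly NP-hard (De et al. 1997). For every $\varepsilon>0$, the algorithm of Skutella (1998) exceeds the makespan by a factor of at most $1+\varepsilon$ and the cost by a factor of at most $1+1/\varepsilon$. Svensson (2013) and Daboul et al. (2023) prove strong lower bounds under the Unique Games Conjecture. These concern the cost of meeting a deadline exactly. By Skutella's result, crashing admits no lower bound that allows arbitrary constant factors in both criteria. We obtain such a bound for learning.

Optional precedences are related to AND/OR precedences (Möhring et al. 2004), which are known to encode covering problems (Goldwasser and Motwani 1999). Our reduction for interchangeable teachers follows that pattern. A single teacher provides a weaker kind of choice, as Proposition 2 shows, and needs a different construction.

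Our algorithm borrows two ideas. The first is to divide a ground set into parts and evaluate unions of $k$ parts. It comes from junta testing (Fischer et al. 2004, Blais et al. 2019), where Blais et al. (2015) analyze it through subadditivity and intersecting families. The second is to form the parts from a Reed–Solomon code and recover a short list of candidates. It comes from group testing (Kautz and Singleton 1964, Indyk et al. 2010), and the counting step in Lemma 2 is a standard Johnson-type bound. Our contribution on this side is the inequality that makes these tools applicable, and the proof that the resulting ratio is optimal.

## 3. Project Scheduling with a Learning Budget

We use the model of Hill and Vossen (2024). A project is an acyclic digraph $(\mathcal V,\mathcal A)$ with a unique source $s$ and a unique sink $t$, both of duration zero. Every other activity $j$ has a duration $d_j>0$.

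A set $\mathcal L$ of further arcs contains the learning opportunities. For $(i,j)\in\mathcal L$, the teacher $i$ and the learner $j$ are not joined by a precedence path. Let $\mathcal L_j$ be the set of opportunities with learner $j$. If $L\subseteq\mathcal L$ is activated, then $j$ takes time
$$p_j(L)=d_j-l_j(L).$$
The learning function $l_j$ depends only on $L\cap\mathcal L_j$, is non-decreasing, satisfies $l_j(\varnothing)=0$, and can be evaluated in polynomial time. An instance has *intensity* $\lambda\in(0,1)$ if $l_j(\mathcal L)\le\lambda d_j$ for all $j$. Throughout, we write $\mu=1-\lambda$.

A *plan* is a set $L\subseteq\mathcal L$ for which $\mathcal A\cup L$ is acyclic. Its completion times are given by $u(s)=0$ and
$$u(j)=\max_{i:(i,j)\in\mathcal A\cup L}u(i)+p_j(L).$$
Its makespan $z(L)=u(t)$ is the length of a longest path in $\mathcal A\cup L$ under the durations $p_j(L)$.

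We now add a set $\mathcal D\subseteq\mathcal L$ of deliberate opportunities and an integer budget $k\ge1$. Funding $S\subseteq\mathcal D$ allows the makespan
$$Z(S)=\min\{z(L): L\text{ is a plan and }L\cap\mathcal D\subseteq S\}.$$
The function $Z$ is non-increasing. Our problem is to find a set attaining
$$Z_k=\min\{Z(S):S\subseteq\mathcal D,\ |S|\le k\}.$$
We call it **PSP-SLB** if $|\mathcal L_j|\le1$ for all $j$, and **PSP-MLB** in general.

A *$(\rho,\beta)$-approximation* returns a set $S$ with $Z(S)\le\rho Z_k$ and $|S|\le\beta k$. For $\beta=1$ we speak of a $\rho$-approximation. An algorithm is *fixed-parameter* if its running time is $f(k)$ times a polynomial in the input size, for a computable function $f$.

**Proposition 1.** *Funding nothing is a $1/(1-\lambda)$-approximation for instances of intensity $\lambda$.*

*Proof.* A longest path of $(\mathcal V,\mathcal A)$ is present under every plan and keeps at least a fraction $\mu$ of its length. Hence $Z_k\ge\mu z(\varnothing)\ge\mu Z(\varnothing)$. ∎

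We rely on three published results. A *hitting set* of a set system $(U,\mathcal E)$ is a subset of $U$ that meets every $E\in\mathcal E$. We assume that $\mathcal E$ and its members are nonempty.

**Fact 1** (Hill and Vossen 2024, Theorems 2 and 4). *Without a budget, an optimal plan can be computed in polynomial time.*

In particular, $Z(S)$ can be evaluated for any $S\subseteq\mathcal D$, whatever its size, by deleting $\mathcal D\setminus S$.

**Fact 2** (Karthik et al. 2019). *Let $\gamma\geq 1$ be a constant. Unless $\mathrm W[1]=\mathrm{FPT}$, no fixed-parameter algorithm finds a hitting set of size at most $\gamma k$ in every set system that has one of size at most $k$.*

The result is stated there for dominating sets, which are the hitting sets of the closed neighborhoods of a graph.

**Fact 3** (Dinur et al. 2005). *For every integer $q\ge3$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a system of $q$-element sets: some hitting set has size at most $(\frac1{q-1}+\eta)|U|$, or every hitting set has size at least $(1-\eta)|U|$.*

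## 4. Budgets with a Single Learning Opportunity

In this section each activity $j$ has at most one teacher, and $l_j$ denotes its benefit. The following inequality says that if two funding decisions are both good, then what they have in common is nearly as good.

**Proposition 2.** *For every PSP-SLB instance of intensity $\lambda$ and all $S,S'\subseteq\mathcal D$,*
$$(2-\lambda)\,Z(S\cap S')\le Z(S)+Z(S').\tag{1}$$

*Proof.* Let $L$ and $L'$ be plans attaining $Z(S)$ and $Z(S')$. Then $L\cap L'$ is a plan whose deliberate opportunities lie in $S\cap S'$. Every activity $j$ satisfies
$$(2-\lambda)\,p_j(L\cap L')\le p_j(L)+p_j(L').\tag{2}$$
Indeed, if $j$ learns in both plans or in neither, the three durations coincide. Otherwise $p_j(L\cap L')=d_j$, and the right-hand side equals $2d_j-l_j\ge(2-\lambda)d_j$.

Let $P$ be a longest path under $L\cap L'$. It is also a path of $\mathcal A\cup L$ and of $\mathcal A\cup L'$. Summing (2) along $P$ gives $(2-\lambda)z(L\cap L')\le z(L)+z(L')$. ∎

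### 4.1. An Example Project

Consider three parallel chains $a_c\to w_c$, for $c=1,2,3$, and a separate kick-off activity $o$ of duration 1. Each chain activity has duration 10 and benefit 9. The opportunities $(o,a_c)$ are deliberate. The opportunities $(w_1,w_2)$, $(w_2,w_3)$ and $(w_3,w_1)$ are autonomous.

In every plan some $w_c$ does not learn, so $Z(\varnothing)=20$. The empty plan attains this value and has three critical paths that share only $s$ and $t$. In a crashing problem, each of them would need its own investment.

Here one investment suffices. If $(o,a_1)$ is funded, then $a_1$ finishes at time 2 and $w_1$ finishes at time 12 without learning. Activities $w_2$ and $w_3$ then learn and finish at times 13 and 14. Thus a critical path can be shortened without funding anything on it.

### 4.2. Optimization Strategies

We first treat instances without autonomous opportunities, where critical paths do reveal what to fund. We then give an algorithm for the general case and prove that its ratio is optimal.

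#### 4.2.1. Branching When All Opportunities Are Deliberate

Suppose that $\mathcal D=\mathcal L$. Fix $\varepsilon>0$ and let $\delta=\varepsilon/(1+\varepsilon)$. We run the following bounded search from $L=\varnothing$ and fund the best recorded plan.

**Algorithm 1** Branch$(L)$

1. Record $L$. If $|L|=k$, return.
2. Find a longest path $P$ under $L$.
3. For each $(i,j)\in\mathcal L\setminus L$ such that $j\in P$, $l_j>\delta z(L)/k$, and $L\cup\{(i,j)\}$ is a plan, call Branch$(L\cup\{(i,j)\})$.

**Lemma 1.** *If $\mathcal D=\mathcal L$, then Algorithm 1 is a $(1+\varepsilon)$-approximation for PSP-SLB and makes at most $(k+1)(k/\delta)^k$ calls.*

*Proof.* Each learner $j$ in Step 3 contributes $d_j>\delta z(L)/k$ to the length of $P$. A call therefore has at most $k/\delta$ children, and the depth is at most $k$.

Let $L^*$ be a plan with $|L^*|\le k$ and $z(L^*)=Z_k$. Let $L$ be a largest recorded subset of $L^*$, and suppose that $z(L)>(1+\varepsilon)z(L^*)$. Then $L\ne L^*$, so $|L|<k$. The path $P$ is still present under $L^*$, where it is shorter by more than $\delta z(L)$. Hence one of the at most $k$ opportunities in $L^*\setminus L$ qualifies in Step 3. This contradicts the choice of $L$. ∎

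#### 4.2.2. Building a Shortlist

The example shows why this argument fails in the presence of autonomous opportunities. Our general algorithm instead evaluates funding decisions far above the budget. It selects several that are at least as good as the optimum, and keeps the opportunities that occur in many of them.

Let $n=|\mathcal D|$, where we may assume $n\ge2$, and let $r=\lceil\log_2n\rceil$. By Bertrand's postulate there is a prime $Q$ with $2k^3r\le Q\le4k^3r$. Since $Q^r\ge n$, we can assign distinct polynomials $f_e$ over $\mathbb F_Q$, of degree less than $r$, to the opportunities $e\in\mathcal D$. For $a\in\mathbb F_Q$ and $B\subseteq\mathbb F_Q$, define
$$S(a,B)=\{e\in\mathcal D:f_e(a)\in B\}.$$

**Algorithm 2** Shortlist

1. For each $a\in\mathbb F_Q$, find a $k$-element set $B_a\subseteq\mathbb F_Q$ minimizing $Z(S(a,B_a))$. Put $S_a=S(a,B_a)$.
2. Let $F$ contain the opportunities that belong to $S_a$ for at least $Q/k$ values of $a$.
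3. Return a set $S\subseteq F$ with $|S|\le k$ that minimizes $Z(S)$.

**Lemma 2.** *The shortlist satisfies $|F|<2k^2$. Moreover, for every $S^*\subseteq\mathcal D$ with $|S^*|\le k$, there is an $a\in\mathbb F_Q$ such that $Z(S_a)\le Z(S^*)$ and $S^*\cap S_a\subseteq F$.*

*Proof.* For $e\in F$, let $\Gamma_e=\{(a,f_e(a)):e\in S_a\}$. Each $\Gamma_e$ has at least $Q/k$ elements and lies in the set $\{(a,b):b\in B_a\}$, which has $kQ$ elements. Two of these sets share fewer than $r$ elements, because distinct polynomials of degree less than $r$ agree at fewer than $r$ points. If $F$ contained $2k^2$ opportunities, the union of their sets would have size at least
$$2k^2\cdot\frac Qk-\binom{2k^2}{2}(r-1)>2kQ-2k^4r\ge kQ,$$
which is impossible.

Now fix $S^*$. For every $a$, some $k$-element set $B$ contains $f_e(a)$ for all $e\in S^*$. Then $S^*\subseteq S(a,B)$, so $Z(S_a)\le Z(S^*)$. Each of the at most $k$ members of $S^*\setminus F$ belongs to $S_a$ for fewer than $Q/k$ values of $a$. Consequently some $S_a$ contains none of them. ∎

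**Theorem 1.** *Algorithm 2 is a deterministic $2/(2-\lambda)$-approximation for PSP-SLB instances of intensity $\lambda$. It evaluates $Z$ at most $(2k)^{O(k)}n^{o(1)}$ times and is therefore fixed-parameter.*

*Proof.* Let $S^*$ be optimal and take $a$ from Lemma 2. The set $S^*\cap S_a$ is examined in Step 3, and (1) gives
$$Z(S^*\cap S_a)\le\frac{Z(S^*)+Z(S_a)}{2-\lambda}\le\frac{2}{2-\lambda}\,Z_k.$$

Step 1 makes at most $Q^{k+1}\le(4k^3r)^{k+1}$ evaluations, and Step 3 makes at most $(2k^2)^k$. If $r\le(k+1)^2$, then $r^{k+1}=(2k)^{O(k)}$. Otherwise $r^{k+1}\le r^{\sqrt r}=n^{o(1)}$. Each evaluation takes polynomial time by Fact 1. ∎

The set used in this proof is a subset of $S^*$. The guarantee therefore survives additional constraints that are closed under taking subsets, such as a monetary limit or a capacity for each teacher. It suffices to enforce them in Step 3.

#### 4.2.3. Optimality of the Ratio

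We use the following conventions in all reductions. An activity with no stated predecessor follows $s$, and one with no stated successor precedes $t$. There is a kick-off activity $o$ of duration 1 whose only precedence neighbors are $s$ and $t$. A *milestone* is an activity of duration 1 without a teacher.

Each construction consists of consecutive stages. Every teacher is either $o$ or lies on a chain parallel to its learner's chain in the same stage, so the two are not joined by a precedence path. Within a stage, learning arcs respect a fixed order of the chains, so $\mathcal A\cup\mathcal L$ is acyclic.

Our main gadget passes a head start on one chain to all later chains. A *ladder* of width $q$ and height $M$ is attached to given activities $b_1,\dots,b_q$, its *bases*, and $w_{0,1},\dots,w_{0,M}$, its *guides*. For $c=1,\dots,q$, column $c$ consists of new activities $w_{c,1},\dots,w_{c,M}$ with precedences
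$$b_c\to w_{c,1}\to\dots\to w_{c,M}.$$
Activity $w_{c,h}$ has duration 1, benefit $\lambda$ and teacher $w_{c-1,h}$. The *output* of the ladder is $w_{q,M}$.

**Lemma 3.** *Consider a ladder, a plan and a real number $\theta$.*

*(a) If no base finishes before $\theta$, and $u(w_{0,h})\ge\theta+h$ for all $h$, then the output finishes no earlier than $\theta+M$.*

*(b) Suppose that all bases finish by $\theta$, and that some $c\in\{0,\dots,q\}$ satisfies*
$$u(w_{c,h})\le\theta+\mu h\qquad\text{for all }h.\tag{3}$$
*If all activities in columns $c+1,\dots,q$ learn, then these activities and the output finish by $\theta+\mu M+q$.*

*(c) If $c\ge1$, base $b_c$ finishes by $\theta-\lambda M$, and no activity in column $c$ learns, then (3) holds.*

*Proof.* (a) We show $u(w_{c,h})\ge\theta+h$ by induction on $c+h$. If $w_{c,h}$ learns, it finishes after $w_{c-1,h}$. Otherwise it starts no earlier than $\theta+h-1$ and takes one time unit.

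(b) We show $u(w_{c+m,h})\le\theta+\mu(h+m)$ by induction on $h+m$. For $m=0$ this is (3). For $m\ge1$, both the predecessor and the teacher finish by $\theta+\mu(h+m-1)$, and the activity takes time $\mu$.

(c) We have $u(w_{c,h})\le\theta-\lambda M+h\le\theta+\mu h$, since $h\le M$. ∎

**Theorem 2.** *Fix a rational $\lambda\in(0,1)$ and constants $1\le\rho<2/(2-\lambda)$ and $\beta\ge1$. Unless $\mathrm W[1]=\mathrm{FPT}$, PSP-SLB with intensity $\lambda$ has no fixed-parameter $(\rho,\beta)$-approximation, even if $\mathcal A\cup\mathcal L$ is acyclic.*

*Proof.* Choose a constant integer $R$ with $\rho((2-\lambda)R+3)<2R$. Let $(U,\mathcal E)$ be a set system that has a hitting set $H$ of size at most $k$. Put $N=|U|$ and $M=R(N+1)+1$.

The project has milestones $g_0,\dots,g_R$. Stage $\sigma\in\{1,\dots,R\}$ contains the following.

- For each $e\in U$, there is an activity $a_{\sigma,e}$ of duration $M$ that follows $g_{\sigma-1}$. It has a deliberate opportunity with teacher $o$ and benefit $\lambda M$.
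- There is a chain of $2M$ unit activities without teachers that follows $g_{\sigma-1}$.
- For each $E\in\mathcal E$, there is a ladder of height $M$ with bases $a_{\sigma,e}$, $e\in E$. Its guides are the last $M$ activities of the chain, and its opportunities are autonomous.

Milestone $g_\sigma$ follows the outputs of all ladders in stage $\sigma$. The budget is $Rk$.

First, fund $(o,a_{\sigma,e})$ for all $\sigma$ and all $e\in H$, and activate these opportunities. In each ladder, select a column with a funded base and let exactly the later columns learn. Suppose that $g_{\sigma-1}$ finishes at time $\tau\ge1$, and put $\theta=\tau+M$. All bases of stage $\sigma$ finish by $\theta$, and the funded ones finish at $\theta-\lambda M$. By Lemma 3(b) and (c), the learning columns and $g_\sigma$ finish by $\tau+(2-\lambda)M+N+1$. The other activities of the stage finish by $\tau+2M$. Thus
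$$Z_{Rk}\le1+R\big((2-\lambda)M+N+1\big)+2M=\big((2-\lambda)R+3\big)M.$$

A $(\rho,\beta)$-approximation therefore returns a set $S$ with $|S|\le\beta Rk$ and $Z(S)<2RM$. Let $H'$ contain the elements that $S$ funds in at least one stage.

Suppose that $H'$ misses some $E\in\mathcal E$. Under any plan allowed by $S$, Lemma 3(a) applies to the ladder of $E$ in each stage $\sigma$, with $\theta=u(g_{\sigma-1})+M$. Hence $u(g_\sigma)\ge u(g_{\sigma-1})+2M$ for all $\sigma$, and $Z(S)\ge2RM$, a contradiction.

So $H'$ is a hitting set of size at most $\beta Rk$. The project has polynomial size, and the theorem follows from Fact 2. ∎

## 5. Budgets with Multiple Learning Opportunities

With several teachers per activity, the best ratio depends on how their benefits combine.

### 5.1. Optimization Strategies: Complementary Teachers

A learning function is *supermodular* if
$$l_j(L\cap L')+l_j(L\cup L')\ge l_j(L)+l_j(L')\qquad\text{for all }L,L'\subseteq\mathcal L.$$
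This includes the additive case, in which each teacher saves a fixed amount of time. It also includes the case in which a benefit requires a whole group of teachers.

**Theorem 3.** *For PSP-MLB instances of intensity $\lambda$ with supermodular learning functions, inequality (1) holds, and Algorithm 2 is a fixed-parameter $2/(2-\lambda)$-approximation.*

*Proof.* Supermodularity gives $p_j(L\cap L')+p_j(L\cup L')\le p_j(L)+p_j(L')$. We also have $p_j(L\cup L')\ge\mu d_j\ge\mu p_j(L\cap L')$. Together these give (2). The proofs of Proposition 2, Lemma 2 and Theorem 1 use single teachers only to establish (2). ∎

### 5.2. Interchangeable Teachers

The teachers of $j$ are *interchangeable* if $l_j(L)$ takes the same value whenever $L\cap\mathcal L_j\neq\varnothing$. Two plans can then obtain the full benefit from different teachers, while their intersection obtains nothing. In this case the trivial ratio cannot be improved.

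**Theorem 4.** *Fix a rational $\lambda\in(0,1)$ and constants $1\le\rho<1/(1-\lambda)$ and $\beta\ge1$. Unless $\mathrm W[1]=\mathrm{FPT}$, PSP-MLB with intensity $\lambda$ and interchangeable teachers has no fixed-parameter $(\rho,\beta)$-approximation, even if $\mathcal A\cup\mathcal L$ is acyclic.*

*Proof.* Choose a constant integer $M$ with $\rho(\mu M^2+3M+1)<M^2$. Let $(U,\mathcal E)$ have a hitting set $H$ of size at most $k$.

The project has milestones $g_0,\dots,g_M$. Stage $\sigma\in\{1,\dots,M\}$ has one chain for each $e\in U$ and one for each $E\in\mathcal E$. Every chain follows $g_{\sigma-1}$ and consists of $M$ unit activities with benefit $\lambda$.

Each activity of an element chain has a deliberate opportunity with teacher $o$. The $h$-th activity of the chain of $E$ has autonomous opportunities from the $h$-th activities of the chains of all $e\in E$ in the same stage. Any one of these teachers suffices. Milestone $g_\sigma$ follows all set chains of its stage. The budget is $M^2k$.

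Fund and activate all opportunities on the chains of $H$. Let each set chain learn from the chain of one element of $H$. Suppose that $g_{\sigma-1}$ finishes at time $\tau$. The $h$-th activity of a funded chain then finishes at $\tau+\mu h$. By induction on $h$, the $h$-th activity of a set chain finishes by $\tau+\mu(h+1)$. Hence $g_\sigma$ finishes by $\tau+\mu M+2$, while the unfunded element chains finish at $\tau+M$. The makespan is at most $\mu M^2+3M+1$.

Conversely, suppose that $S$ funds nothing on any chain of any element of some set $E$. Consider a plan allowed by $S$ and put $\tau=u(g_{\sigma-1})$. All teachers of the $h$-th activity of the chain of $E$ finish at $\tau+h$. By induction on $h$, that activity finishes no earlier than $\tau+h$, whether or not it learns. Thus every stage takes at least $M$ time units, and $Z(S)\ge M^2$.

The elements on whose chains a $(\rho,\beta)$-approximation funds something therefore form a hitting set of size at most $\beta M^2k$. Fact 2 completes the proof. ∎

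## 6. The Limit of Polynomial-Time Algorithms

We finally show that in polynomial time, even single teachers allow no improvement on Proposition 1.

Proposition 2 explains why this needs a new construction. If an instance has two disjoint funding decisions of makespan $T$, then funding nothing already achieves $2T/(2-\lambda)$. A reduction with a larger gap must therefore turn disjoint hitting sets into overlapping funding decisions. We arrange this by indexing parts of the project by tuples of elements. A hitting set funds a part if it contains any one of the relevant coordinates. Indexing layers by tuples is a familiar device in hardness proofs, used for example by Dinur et al. (2005).

**Theorem 5.** *Fix a rational $\lambda\in(0,1)$ and constants $1\le\rho<1/(1-\lambda)$ and $\beta\ge1$. Unless $\mathrm P=\mathrm{NP}$, PSP-SLB with intensity $\lambda$ has no polynomial-time $(\rho,\beta)$-approximation. This holds even if all opportunities are deliberate and $\mathcal A\cup\mathcal L$ is acyclic.*

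### 6.1. The Construction

Choose constant positive integers $R$, $q$ and $M$ such that
$$\rho(\mu R+3)<R-1,\qquad q>5\beta R^2,\qquad M=R(q+1)+1.$$
Let $(U,\mathcal E)$ be a system of $q$-element sets, and put $N=|U|\ge q$ and $W=q^2|\mathcal E|$. By Fact 3 with $\eta=1/(2q)$, it is NP-hard to distinguish two cases.

- **Yes:** some hitting set $H$ has at most $2N/q$ elements.
- **No:** every subset of $U$ with at least $N/q$ elements contains a member of $\mathcal E$.

For the second case, note that the complement of a set containing no member of $\mathcal E$ is a hitting set.

For $x\in U^R$, let $x[\sigma\leftarrow e]$ denote $x$ with coordinate $\sigma$ replaced by $e$. The project has a milestone $g(\sigma,x)$ for each $\sigma\in\{0,\dots,R\}$ and $x\in U^R$. For each $\sigma\ge1$ and each $x$, it also has a *module* $(\sigma,x)$. The *input* of this module for $e\in U$ is the milestone $g(\sigma-1,x[\sigma\leftarrow e])$. The module contains the following.

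- There is a *guide chain* of $WM$ activities, the first of which follows all $N$ inputs. Each has duration $1/W$, benefit $\lambda/W$ and teacher $o$.
- For each $E\in\mathcal E$, there is a ladder of height $M$ whose bases are the inputs for $e\in E$. Its guide $w_{0,h}$ is activity number $Wh$ of the guide chain.

Milestone $g(\sigma,x)$ follows the outputs of all ladders in the module. All opportunities are deliberate, and the budget is the integer
$$k=3R^2N^RWM/q.$$
Since $R$, $q$ and $M$ are constants, the construction takes polynomial time.

### 6.2. Analysis

**Lemma 4.** *In the Yes case, $Z_k\le(\mu R+3)M$.*

*Proof.* Call a pair $(\sigma,x)$, together with its milestone and module, *fast* if $x_i\in H$ for some $i>\sigma$. This definition has two consequences:

- All inputs of a fast module are fast.
- In every module, the inputs for $e\in H$ are fast.

In a fast module, let every activity learn. In any other module, select in each ladder a column whose base is the input for an element of $H$. Let exactly the columns after the selected ones learn.

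There are $RN^R$ modules, and at most a fraction $2R/q$ of them are fast. Each module has $WM$ opportunities in its guide chain and $|\mathcal E|qM=WM/q$ in its ladders. The plan therefore uses at most
$$RN^R\cdot WM\cdot\frac{2R+1}{q}\le k$$
opportunities.

Let $\theta_\sigma=1+\sigma(\mu M+q+1)$. We prove by induction on $\sigma$ that $g(\sigma,x)$ finishes by $\theta_\sigma$ if it is fast, and by $\theta_\sigma+\lambda M$ in any case. For $\sigma=0$, all milestones finish at time 1. Now let $\sigma\ge1$.

*Case 1: the module is fast.* Its inputs and $o$ finish by $\theta_{\sigma-1}$. Hence guide $w_{0,h}$ finishes by $\theta_{\sigma-1}+\mu h$. Lemma 3(b), with $c=0$ and $\theta=\theta_{\sigma-1}$, shows that the milestone finishes by $\theta_\sigma$.

*Case 2: the module is not fast.* Put $\theta=\theta_{\sigma-1}+\lambda M$. All inputs finish by $\theta$, and the selected bases finish by $\theta-\lambda M$. Lemma 3(b) and (c) show that the milestone finishes by $\theta_\sigma+\lambda M$.

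The same bounds cover all learning activities of the module. Its other activities lie on chains of total duration $M$ that start by $\theta_{\sigma-1}+\lambda M$. The makespan is thus at most $\theta_R+2M=(\mu R+3)M$. ∎

**Lemma 5.** *In the No case, every plan $L$ with $|L|\le\beta k$ has $z(L)\ge(R-1)M$.*

*Proof.* For each module, let $y(\sigma,x)$ be the number of learning activities in its guide chain, divided by $W$. Let $B(\sigma,x)$ consist of $\lceil N/q\rceil$ elements of $U$ whose inputs finish last, with ties broken arbitrarily.

Fix a module, write $y=y(\sigma,x)$, and let $\theta$ be the earliest completion time among the inputs for $B(\sigma,x)$. The guide chain starts no earlier than $\theta$ and saves at most $y$ time units. Therefore $u(w_{0,h})\ge\theta-y+h$ for all $h$.

In the No case, $B(\sigma,x)$ contains some $E\in\mathcal E$. No base of its ladder finishes before $\theta$. Lemma 3(a), applied with $\theta-y$, gives $u(g(\sigma,x))\ge\theta-y+M$. The inputs outside $B(\sigma,x)$ finish by $\theta$, and so
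$$u\big(g(\sigma,x)\big)\ge u\big(g(\sigma-1,x[\sigma\leftarrow e])\big)+M-y(\sigma,x)\qquad\text{for all }e\notin B(\sigma,x).\tag{4}$$

We apply (4) along a random sequence of modules. Choose $x^R\in U^R$ and $e_R,\dots,e_1\in U$ independently and uniformly, and define $x^{\sigma-1}=x^\sigma[\sigma\leftarrow e_\sigma]$. Each $x^\sigma$ with $\sigma\geq1$ is uniform on $U^R$ and independent of $e_\sigma$. It follows that
$$\Pr\big[e_\sigma\in B(\sigma,x^\sigma)\text{ for some }\sigma\big]\le\frac{R\lceil N/q\rceil}{N}\le\frac{2R}{q}$$
and
$$\mathbb E\sum_{\sigma=1}^Ry(\sigma,x^\sigma)\le\frac{\beta k}{WN^R}=\frac{3\beta R^2M}{q}.$$
By Markov's inequality, the sum exceeds $M$ with probability at most $3\beta R^2/q$.

The two probabilities add up to at most $5\beta R^2/q<1$. Hence there is an outcome in which $e_\sigma\notin B(\sigma,x^\sigma)$ for all $\sigma$ and $\sum_\sigma y(\sigma,x^\sigma)\le M$. Summing (4) over $\sigma$ for this outcome gives $u(g(R,x^R))\ge RM-M$. ∎

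*Proof of Theorem 5.* Run a polynomial-time $(\rho,\beta)$-approximation, and evaluate its output $S$ using Fact 1. In the Yes case, Lemma 4 gives $Z(S)\le\rho(\mu R+3)M<(R-1)M$. In the No case, Lemma 5 gives $Z(S)\ge(R-1)M$. This distinguishes the two cases in polynomial time. ∎

**Corollary 1.** *If the intensity is unrestricted, then PSP-SLB has no polynomial-time $(\rho,\beta)$-approximation for any constants $\rho,\beta\ge1$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Apply Theorem 5 with a rational $\lambda\in(1-1/\rho,1)$. ∎

## 7. Conclusion

A limit on the number of funded learning opportunities turns a polynomially solvable scheduling problem into one where, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better constant ratio than funding nothing. Cycles, which are the main obstacle without a budget, play no part in this hardness.

Small budgets are more tractable. For single or complementary teachers, the intersection of two good funding decisions is again good. This yields a shortlist of fewer than $2k^2$ opportunities and the ratio $2/(2-\lambda)$, which is optimal for fixed-parameter algorithms unless $\mathrm W[1]=\mathrm{FPT}$.

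These are worst-case results, and we have not tested the algorithms on benchmark projects. Three questions remain open. First, we do not know whether PSP-SLB with unrestricted intensity admits polylogarithmic factors in both makespan and budget in polynomial time. Second, the fixed-parameter threshold is undetermined for particular learning curves with diminishing returns, which lie between the two cases of Section 5. Third, it may be possible to reduce the dependence on $k$ in Theorem 1 to $2^{O(k)}$.
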